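# A Multi-Dimensional Optimization Algorithm and Its Convergence Rate under Measures with Exchangeable Increments

Claude

*Autonomous unpublished manuscript*

We present a randomized adaptive algorithm for minimizing a function of $d$ variables. It only compares function values, and it uses no probability model. Suppose that the function is a random field on $\{0,\dots,N\}^d$ whose law is unchanged when its increments along any coordinate axis are reordered. Then $(64\,d\,\delta^{-1}\log_2(N+1))^{9d}$ evaluations find the exact minimum with probability at least $1-\delta$. For every Lévy sheet on the unit cube, a restarted version almost surely has error at most $\exp(-n^{1/(10d)})$ after $n$ evaluations, for all large $n$. We also show that a power of the logarithm proportional to $d$ is necessary. For fixed $d$ and $\delta$, in the worst case over Lévy sheets with second moment at most one, the cost of reaching error $\varepsilon$ lies between $(\log 1/\varepsilon)^{d-o(1)}$ and $O((\log 1/\varepsilon)^{9d})$, whether or not the law is known.

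*Key Words:* global optimization; exchangeable increments; Lévy sheet; random search.

## 1. INTRODUCTION

How many function values are needed to approximate the global minimum of a function of several variables? Without an assumption such as convexity, the worst case calls for an exhaustive search, since a narrow well can hide between the observation points. An alternative is to regard the objective as random and to ask for success with high probability. For the Wiener process on an interval, adaptive methods are then exponentially more efficient than nonadaptive ones. The known methods, however, are built from the conditional distributions of that process. We ask how much of the gain survives when there are several variables and the law is neither Gaussian nor known.

We show that a symmetry of the law is enough. Let $X$ be a random function on $\{0,\dots,N\}^d$. Cutting the grid across one coordinate axis gives $N$ successive increments, each a function of the other $d-1$ variables. We say that $X$ has *exchangeable increments* if, for each axis, reordering these increments preserves the law of $X$. The Wiener sheet has this property, as does every other Lévy sheet. No moments, independence or smoothness are required.

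Most earlier results for rough random functions concern one variable. Under the Wiener measure, Ritter [16] proved that the best nonadaptive error has order $n^{-1/2}$, and Calvin [5] improved on this order with an adaptive random search. In [6] Calvin proposed a P-algorithm with an adaptive threshold and stated a nearly exponential rate in probability. That paper is our starting point, although we use none of its results. Calvin, Hefter, and Herzwurm [7] obtained every polynomial order in $L_p$. Grill, Valko, and Munos [11] reached error $\varepsilon$ with probability $1-\varepsilon$ at expected cost $O(\log^2(1/\varepsilon))$, which for that one process is better than our general bound. Some probability of failure must be allowed: Odlyzko [15] showed that finding the extreme value of an $N$-step simple random walk with certainty takes order $\sqrt N$ evaluations on average. The geometrically convergent method of [10] for one-parameter Lévy processes simulates the extreme value from a known law, and does not search a given path.

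In several variables, upper bounds on the average cost were given by Wasilkowski [17]. Rates of exponential type are known for smooth Gaussian paths with a regular optimum [8], and for functions with a bounded number of nearly optimal cells at each level of a fixed partition [3]. Exchangeability implies neither condition. The fields considered here may jump, and their fluctuations in different directions may be of unrelated sizes. We know of no earlier polylogarithmic bound for general Lévy sheets with $d\geqslant2$.

Our algorithm, shown in Fig. 1, keeps the best point $s$ found so far. A *move* places each coordinate of a trial point at a roughly log-uniform distance from $0$, from $N$, or from the same coordinate of $s$. The size $|z|$ of a move $z$ is essentially the product of these distances, and large moves tend to be tried first. Log-uniform steps have been studied in one dimension under the name of blind search [9].

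```
1.  Search(X, n)
2.      ν ← min{Poisson(n/2), n − 1}
3.      draw random moves z_1, ..., z_ν and uniform U_1, ..., U_ν in (0,1)
4.      sort the moves so that U_j / |z_j| increases
5.      s ← (0, ..., 0)
6.      for j ← 1 to ν do
7.          if z_j leads from s to a point u, and X(u) < X(s), then s ← u
8.      return s
```

**FIG. 1.** Search with at most $n$ evaluations. All random draws are independent.

The results are as follows. If $X$ has exchangeable increments and

$$n\geqslant\bigl(64\,d\,\delta^{-1}\log_2(N+1)\bigr)^{9d},\tag{1}$$

then the algorithm returns an exact minimizer with probability at least $1-\delta$ (Theorem 5.1). A nonadaptive method can need $(1-\delta)N^d$ evaluations. Restarting on finer grids gives, for every Lévy sheet on $[0,1]^d$, an error that is almost surely at most $\exp(-n^{1/(10d)})$ for all large $n$ (Theorem 6.1). Finally, fix $d$ and $\delta$, and let $n(\varepsilon,\delta)$ be the cost of error $\varepsilon$ in the worst case over Lévy sheets with $EX(1,\dots,1)^2\leqslant1$. For small $\varepsilon$,

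$$\frac{(\log 1/\varepsilon)^d}{(\log\log 1/\varepsilon)^4}\leqslant n(\varepsilon,\delta)\leqslant C(d,\delta)\,(\log1/\varepsilon)^{9d}.\tag{2}$$

The lower bound holds even if the law is known; see Theorem 6.2. We do not determine the exact power between $d$ and $9d$.

The upper bound comes from a comparison with pure random search, which samples the whole grid in random order. Each record of that search is uniformly distributed on the set of points below the previous record. The records thus form the *pure adaptive search* of Zabinsky and Smith [18], an ideal method that takes few steps but is in general hard to implement. We prove that, with high probability, every record lies in a small hyperbolic cross determined by the previous record and the boundary. Our algorithm is pure random search with the points outside these crosses skipped.

Section 2 defines the algorithm and relates it to pure random search. Section 3 gives an estimate for sums in random order, which is used in Section 4 to treat one coordinate at a time. Section 5 combines the coordinates. Section 6 contains the upper and lower bounds for Lévy sheets.

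## 2. DEFINITION OF THE ALGORITHM

Let $d\geqslant1$ and $N\geqslant2$, and put

$$\Gamma=\{0,\dots,N\}^d,\qquad V=|\Gamma|,\qquad L=\log_2(N+1),\qquad H=\sum_{i=1}^N\frac1i .$$

Then $H\leqslant L$, since $1/i\leqslant\log_2(1+1/i)$. Logarithms without a subscript are natural.

Write $t^{k,x}$ for the point $t$ with its $k$th coordinate replaced by $x$. For $f:\Gamma\to\mathbb R$ and a permutation $\pi$ of $\{1,\dots,N\}$, set

$$(\pi^kf)(t)=f(t^{k,0})+\sum_{i=1}^{t_k}\bigl(f(t^{k,\pi(i)})-f(t^{k,\pi(i)-1})\bigr).\tag{3}$$

A random function $X$ on $\Gamma$ has *exchangeable increments* if $\pi^kX$ has the same law as $X$ for all $k$ and $\pi$.

The rectangular partial sums of an i.i.d. array have this property. So do those of any fixed array whose slices are shuffled independently along each axis. Other examples are the empirical process of a uniform sample, and centered Gaussian fields whose covariance is a product of Wiener and Brownian bridge covariances. The class is closed under independent sums and mixtures.

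In particular, the class contains $\sum_kB_k(t_k/N)$, where the $B_k$ are independent Brownian bridges. By cyclic symmetry the minimizer of this field is uniformly distributed modulo $N$. Hence $n$ points chosen in advance contain a minimizer with probability at most $n/N^d$.

We break ties between equal function values by the index $\iota(t)=\sum_k(N+1)^{k-1}t_k$. Ties can then be removed from the analysis, as follows. The linear maps (3) for different $k$ commute, so together they generate a finite group. Applying an independent uniform element $\gamma$ of this group preserves the law of $X$. By conditioning, it is therefore enough to treat $X=\gamma f$ for a fixed function $f$. Every $\gamma$ fixes $\iota$. For small $\zeta>0$, each function $\gamma(f+\zeta\iota)=\gamma f+\zeta\iota$ is injective, and it orders $\Gamma$ as $\gamma f$ does with our rule for ties. Through Section 5 we may thus assume that

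$$X\text{ is uniform on a finite orbit of injective functions.}\tag{4}$$

We now define the moves. Given $y\in\{0,\dots,N\}$, let the pair $(i,c)\in\{1,\dots,N\}\times\{1,2,3,4\}$ stand for

$$i-1,\qquad N-(i-1),\qquad y+(i-1),\qquad y-(i-1)$$

when $c=1,2,3,4$, respectively. The *code* of $x\in\{0,\dots,N\}$ relative to $y$ is the lexicographically first pair that stands for $x$.

A *move* is a $d$-tuple $z$ of pairs $(i_k,c_k)$, and its size is $|z|=\prod_ki_k$. It *leads from $s$ to $u$* if, for every $k$, its $k$th pair is the code of $u_k$ relative to $s_k$. A move that leads nowhere is skipped. Exactly one move leads from $s$ to $u$, and its size is

$$D(u,s)=\prod_{k=1}^dD_k(u,s),\qquad D_k(u,s)=1+\min\{u_k,\,N-u_k,\,|u_k-s_k|\}.\tag{5}$$

In a random move the $d$ pairs are independent, and $(i,c)$ has probability $1/(4Hi)$. This completes the description of Fig. 1. Counting each random draw as one operation, the work is $O(dn+n\log n)$.

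For the analysis, let

$$K=\frac{n}{2(4H)^d},\tag{6}$$

and regard the $j$th move as being made at time $KU_j/|z_j|$. A jump from $s$ to $u$ at time $\lambda$ is called *long* if $\lambda D(u,s)>K$.

**LEMMA 2.1.** *Suppose that $\nu$ is not truncated at $n-1$. Given $X$, the current point is a Markov chain in continuous time. It jumps from $s$ to each $u$ with $X(u)<X(s)$ at rate one, except that long jumps have rate zero.*

*Proof.* The numbers of copies of the different moves $z$ are independent Poisson variables with means $(n/2)(4H)^{-d}/|z|=K/|z|$. Each copy of $z$ receives a uniform time in $(0,K/|z|)$. The different moves therefore occur according to independent Poisson processes of rate one, the process of $z$ being stopped at $K/|z|$. The claim follows from (5). ∎

*Pure random search* is defined as follows. Let $\tau_u$, $u\in\Gamma$, be independent exponential variables with mean one, independent of $X$. Put

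$$S_\lambda=\{0\}\cup\{u:\tau_u\leqslant\lambda\},\qquad \sigma_\lambda=\operatorname*{argmin}_{u\in S_\lambda}X(u).$$

Given $X$, the chain $\sigma$ jumps to each lower point at rate one. Drive this chain and the chain of Lemma 2.1 by the same Poisson clocks, one for each ordered pair of points. They then agree until $\sigma$ makes its first long jump. Our task is to show that such a jump is unlikely.

## 3. SUMS IN RANDOM ORDER

A random walk may be very likely to stay above its current value, in which case the path read backwards is unlikely to do so. In this section we prove a form of this alternative that remains true after conditioning on which steps lie on each side.

Fix a power of two $R\geqslant16$. A *scale* is a power of two $r\geqslant4R^7$. With each scale we associate the integers

$$m=r/R^3,\qquad b=r/(2R^7),\qquad\text{so that}\quad 2b/m=R^{-4}.\tag{7}$$

Call a sequence $(x_1,\dots,x_m)$ *rising* if fewer than $b$ of the sums $x_1+\dots+x_j$ are negative. Call it *falling* if fewer than $b$ of the sums $x_j+\dots+x_m$ are positive. For a list $U$ of at least $m$ numbers, let $\alpha(U)$ be the probability that the first $m$ entries of a uniformly random ordering of $U$ are rising. Define $\beta(U)$ in the same way for falling.

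We use the theorem of Joag-Dev and Proschan [14] that a uniformly random ordering of a list of real numbers is negatively associated. This means that increasing functions of two disjoint sets of coordinates have nonpositive covariance. By induction,

$$E\prod_j\varphi_j\leqslant\prod_jE\varphi_j\tag{8}$$

for nonnegative functions $\varphi_j$ of disjoint sets of coordinates, provided that all are increasing or all are decreasing. The indicator of rising is increasing, and the indicator of falling is decreasing.

In the next two lemmas, $U$ is a list of $3r$ numbers in which no nonempty sublist has sum zero, and $x_1,\dots,x_{3r}$ is a uniformly random ordering of $U$.

**LEMMA 3.1.** $\min\{\alpha(U),\beta(U)\}\leqslant R^{-2}$.

*Proof.* Call a position $j\in\{m,\dots,2m\}$ a *pit* if $(x_{j-m+1},\dots,x_j)$ is falling and $(x_{j+1},\dots,x_{j+m})$ is rising. By negative association these two events have nonnegative covariance. Each position is thus a pit with probability at least $\alpha(U)\beta(U)$.

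The partial sums at the $m+1$ positions are distinct, and at most $2b-2$ of them lie below the partial sum at any given pit. There are therefore at most $2b-1$ pits. Taking expectations gives $\alpha(U)\beta(U)\leqslant2b/m=R^{-4}$. ∎

**LEMMA 3.2.** *Fix $j$ with $r\leqslant j\leqslant2r$, and let $U^-=(x_1,\dots,x_j)$ and $U^+=(x_{j+1},\dots,x_{3r})$. Then*

$$P\bigl(\min\{\alpha(U^+),\beta(U^-)\}>3R^{-2}\bigr)\leqslant e^{-R}.$$

*Proof.* We average over disjoint blocks, following Hoeffding [13]. Suppose that $\alpha(U)\leqslant R^{-2}$. Divide $x_{j+1},\dots,x_{j+r}$ into $R^3$ consecutive blocks of length $m$, and let $Z$ count the rising blocks. Given which entries belong to $U^+$, the mean of $Z$ is $R^3\alpha(U^+)$. By Jensen's inequality and (8),

$$Ee^{R^3\alpha(U^+)}\leqslant Ee^Z\leqslant\bigl(1+(e-1)\alpha(U)\bigr)^{R^3}\leqslant e^{2R}.$$

Markov's inequality gives $P(\alpha(U^+)>3R^{-2})\leqslant e^{-R}$.

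Otherwise $\beta(U)\leqslant R^{-2}$ by Lemma 3.1, and the same argument applies to the falling blocks among $x_{j-r+1},\dots,x_j$. ∎

## 4. LOCATION OF THE TWO LOWEST POINTS

For $u\in\Gamma$, let

$$\ell_k(u)=\#\{x: X(u^{k,x})\leqslant X(u)\}$$

be the rank of $u$ on its line in direction $k$. Consider the lowest point of a sample. We will show that if its $k$th coordinate is far from the boundary and from that of the second lowest point, then its rank $\ell_k$ is likely to be large.

A *window* of scale $r$ is an interval $W=[hr,(h+3)r]\subset[0,N]$, with $h$ an integer. Its *core* is $[(h+1)r,(h+2)r)$. Fix a direction $k$, and let $u$ be a point with $u_k$ in the core. Among the increments of $X$ along the line through $u$ in direction $k$, let $U^-(u)$ list those between $hr$ and $u_k$, and let $U^+(u)$ list those between $u_k$ and $(h+3)r$.

Let $G$ be the event that

$$\min\{\alpha(U^+(u)),\,\beta(U^-(u))\}\leqslant3R^{-2}\tag{9}$$

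for every direction, scale, window, and such point $u$. This event depends only on $X$.

**LEMMA 4.1.** $P(G^c)\leqslant dLVe^{-R}$.

*Proof.* At most $L$ scales have a window. Given $u$, $k$ and $r$, at most one window has $u_k$ in its core. Conditionally on their unordered list, the $3r$ increments on the line through $u$ in this window are in uniformly random order.

No nonempty sublist has sum zero. Otherwise a permutation making its entries consecutive would produce a function in the orbit that is not injective, contrary to (4). Now apply Lemma 3.2 and sum over $u$, $k$ and $r$. ∎

**THEOREM 4.1.** *Let $S\subset\Gamma$ be any fixed set with at least two points. Let $t$ and $s$ be the points of $S$ with the lowest and second lowest values of $X$. For each $k$,*

$$P\bigl(G\cap\{D_k(t,s)>8R^7\ell_k(t)\}\bigr)\leqslant18LR^{-2}.\tag{10}$$

*Proof.* For a window $W=[hr,(h+3)r]$, put

$$y_W=\min\{X(u):u\in S,\ u_k\notin(hr,(h+3)r)\},$$

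with $\min\emptyset=\infty$. Call $u\in S$ *deep* for $W$ if $u_k$ is in the core of $W$ and $X(u)<y_W$. If there are deep points, let $u'$ be the one with smallest $k$th coordinate and $u''$ the one with largest $k$th coordinate, with ties broken by $\iota$. Define two events:

- $F'_W$ is the event that $u'$ exists, that $\alpha(U^+(u'))\leqslant3R^{-2}$, and that the $m$ increments following $u'$ on its line are rising.
- $F''_W$ is the event that $u''$ exists, that $\beta(U^-(u''))\leqslant3R^{-2}$, and that the $m$ increments preceding $u''$ on its line are falling.

We first show that the event in (10) implies $F'_W\cup F''_W$ for some window $W$. Since $\ell_k(t)\geqslant1$, we have $D_k(t,s)-1\geqslant8R^7$. Choose the power of two $r$ with

$$2r\leqslant D_k(t,s)-1<4r.$$

Then $r$ is a scale. The interval $W=[hr,(h+3)r]$ with $t_k$ in its core is contained in $[t_k-2r,t_k+2r]$. By (5), it is a window and its interior does not contain $s_k$. Hence $y_W=X(s)$, and $t$ is the only deep point, so that $u'=u''=t$. Moreover,

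$$\ell_k(t)<\frac{D_k(t,s)}{8R^7}\leqslant\frac{4r}{8R^7}=b.$$

The $m$ increments following $t$ are therefore rising, and the $m$ increments preceding it are falling. By (9), one of $F'_W$ and $F''_W$ occurs.

Next fix $W$, and fix $u\in S$ with $u_k$ in its core. Let $\pi$ be an independent uniform permutation of $\{u_k+1,\dots,(h+3)r\}$ that fixes all other indices. Replacing $X$ by $\pi^kX$ preserves its law. It changes no value at a point whose $k$th coordinate is at most $u_k$ or at least $(h+3)r$. It therefore preserves $y_W$ and the event $\{u'=u\}$. It also preserves the entries of $U^+(u)$, while putting them in uniformly random order. Consequently,

$$P(F'_W,\ u'=u)=E\bigl[\alpha(U^+(u));\ u'=u,\ \alpha(U^+(u))\leqslant3R^{-2}\bigr]\leqslant3R^{-2}P(u'=u).$$

A permutation of $\{hr+1,\dots,u_k\}$ changes no value at a point whose $k$th coordinate is at most $hr$ or at least $u_k$. It gives the corresponding bound for $F''_W$ and $u''$. Summing over $u$,

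$$P(F'_W\cup F''_W)\leqslant6R^{-2}P(W\text{ has a deep point}).\tag{11}$$

If $W$ has a deep point, then $X(t)<y_W$, so $t_k$ lies in the interior of $W$. This holds for at most three windows of each scale. The sum of (11) over the windows of one scale is thus at most $18R^{-2}$, and there are at most $L$ scales. ∎

## 5. CONVERGENCE ON THE GRID

Theorem 4.1 bounds the distance in each coordinate by the size of a one-dimensional section of a sublevel set. To combine the coordinates, we bound the product of these sections by the size of the set. The next lemma is a pointwise form of Han's entropy inequality [12]. It allows us to proceed without knowing anything about the shape of the set.

**LEMMA 5.1.** *Let $A\subset\Gamma$ and $q>0$. For $u\in A$ put $c_k(u)=\#\{x:u^{k,x}\in A\}$. Then*

$$\#\Bigl\{u\in A:\prod_{k=1}^dc_k(u)>q^{d-1}|A|\Bigr\}\leqslant\frac{(d-1)|A|}{q}.$$

*Proof.* Let $p_k(u)$ count the points of $A$ that agree with $u$ in the first $k$ coordinates. Thus $p_0=|A|$ and $p_d=1$. Set $\rho_k=c_kp_k/p_{k-1}$. Then

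$$\prod_{k=1}^d\rho_k=\frac1{|A|}\prod_{k=1}^dc_k,\qquad\rho_d=1.$$

On the intersection of $A$ with a line in direction $k$, both $c_k$ and $p_{k-1}$ are constant, and the values of $p_k$ add up to at most $p_{k-1}$. The sum of $\rho_k$ over this intersection is therefore at most its cardinality $c_k$. Adding over the lines gives $\sum_{u\in A}\rho_k(u)\leqslant|A|$.

It follows that $\rho_k>q$ at no more than $|A|/q$ points. Every point counted in the lemma has $\rho_k>q$ for some $k<d$. ∎

Let $A_\lambda=\{u:X(u)<X(\sigma_\lambda)\}$. The rate at which pure random search makes long jumps at time $\lambda$ is

$$Q_\lambda=\#\{u\in A_\lambda:\lambda D(u,\sigma_\lambda)>K\}.$$

**LEMMA 5.2.** *If $n\geqslant2(32R^9)^d$, then for every $\lambda>0$,*

$$E[Q_\lambda;\,G]\leqslant\frac{20\,dL}{R^2\lambda}.$$

*Proof.* Put $q=R^2/H$. By (6), $K\geqslant(8R^7q)^d$. Define $c_k$ as in Lemma 5.1 with $A=A_\lambda$, and note that $\ell_k(u)\leqslant c_k(u)$ for $u\in A_\lambda$. Each point $u$ counted by $Q_\lambda$ must therefore satisfy one of the following conditions:

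(a) $|A_\lambda|>q/\lambda$;

(b) $\prod_kc_k(u)>q^{d-1}|A_\lambda|$;

(c) $D_k(u,\sigma_\lambda)>8R^7\ell_k(u)$ for some $k$.

If $|A_\lambda|\geqslant j$, then none of the $j$ lowest points has been sampled. Hence $P(|A_\lambda|\geqslant j)\leqslant e^{-\lambda j}$, which gives

$$E|A_\lambda|\leqslant\frac1\lambda,\qquad E|A_\lambda|^2\leqslant2\sum_{j\geqslant1}je^{-\lambda j}\leqslant\frac2{\lambda^2}.$$

The expected number of points of type (a) is at most $(\lambda/q)E|A_\lambda|^2\leqslant2/(q\lambda)$. By Lemma 5.1, the expected number of type (b) is at most $(d-1)/(q\lambda)$.

For type (c), note that $0\notin A_\lambda$. Fix $u\neq0$, and let $s$ be the lowest point of $S_\lambda\setminus\{u\}$. Let $B_u$ be the event that $G$ holds, that $X(u)<X(s)$, and that $D_k(u,s)>8R^7\ell_k(u)$ for some $k$. This event is independent of $\tau_u$. The expected number of points of type (c) on $G$ is therefore

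$$\sum_{u\ne0}P(B_u,\ \tau_u>\lambda)=\frac1{e^\lambda-1}\sum_{u\ne0}P(B_u,\ \tau_u\leqslant\lambda).$$

On $B_u\cap\{\tau_u\leqslant\lambda\}$, the points $u$ and $s$ are the lowest and second lowest points of $S_\lambda$. In particular, these events are disjoint. Since $S_\lambda$ is independent of $X$, Theorem 4.1 bounds the last sum by $18dLR^{-2}$.

Adding the three contributions and using $H\leqslant L$,

$$E[Q_\lambda;\,G]\leqslant\frac{(d+1)H+18dL}{R^2\lambda}\leqslant\frac{20\,dL}{R^2\lambda}.\qquad∎$$

**THEOREM 5.1.** *Let $X$ be a random function on $\{0,\dots,N\}^d$, $N\geqslant2$, with exchangeable increments, and let $0<\delta<1$. If $n$ satisfies (1), then the algorithm of Fig. 1 makes at most $n$ evaluations and returns a global minimizer with probability at least $1-\delta$.*

*Proof.* Let $R$ be the smallest power of two with $R\geqslant16dL/\delta$. Then (1) gives $n\geqslant(2R)^{9d}\geqslant2(32R^9)^d$. Also $\log V\leqslant dL\leqslant R/16$.

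Use the coupling at the end of Section 2. The algorithm can fail only if one of the following occurs: the truncation changes $\nu$; the event $G$ fails; the point $\sigma_R$ is not the minimizer; or $G$ holds and $\sigma$ makes a long jump by time $R$.

By Chebyshev's inequality, the first event has probability at most $2/n\leqslant1/R\leqslant\delta/16$. The third has probability at most $e^{-R}$. By Lemma 4.1, the second and third together have probability at most

$$(1+dLV)e^{-R}\leqslant e^{R/8-R}\leqslant2/R\leqslant\delta/8.$$

No jump before time $1/V$ is long, because $D\leqslant V$ and $K\geqslant1$. The expected number of long jumps is the integral of their expected rate. By Lemma 5.2 and the inequality $\log(VR)\leqslant R/2$, the fourth event has probability at most

$$\int_{1/V}^RE[Q_\lambda;\,G]\,d\lambda\leqslant\frac{20\,dL}{R^2}\log(VR)\leqslant\frac{10\,dL}{R}\leqslant\frac{10\,\delta}{16}.$$

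The total is less than $\delta$. ∎

## 6. ASYMPTOTIC ERROR FOR LÉVY SHEETS

A *Lévy sheet* is a random field $X$ on $[0,1]^d$ that vanishes when any coordinate is zero, and whose rectangular increments over disjoint boxes are independent, with laws depending only on the volumes. We take its paths to be right-continuous in the coordinatewise order. Write $\mathbf 1=(1,\dots,1)$. The restriction of $X$ to the grid of mesh $1/N$ consists of the partial sums of an i.i.d. array, so it has exchangeable increments.

Let $M=\inf X$, and let $M^{(N)}$ be the minimum on the grid of mesh $1/N$. For any algorithm, let $M_n$ be the smallest of its first $n$ observed values, and let $\Delta_n=M_n-M$.

We need two classical facts. The first is Cairoli's inequality [4]: for a finite $d$-dimensional array of independent centered variables, the largest squared rectangular partial sum has expectation at most $4^d$ times the total variance. The second is a consequence of the Lévy–Itô decomposition [1]. Removing the jumps of absolute size greater than $a$ leaves a Lévy sheet with finite second moment, and this sheet equals $X$ with probability tending to one as $a\to\infty$.

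**LEMMA 6.1.** *If $X$ is a Lévy sheet with $EX(\mathbf 1)^2\leqslant1$ and $N$ is a power of two, then for $\varepsilon>0$,*

$$P(M^{(N)}-M>\varepsilon)\leqslant\frac{4^{2d+3}d^5}{N\varepsilon^4}.$$

*Proof.* By right-continuity, it suffices to prove the bound with $M$ replaced by the minimum on an arbitrary finer dyadic grid. We work on that grid.

Fix $k$. Let $Z(x)$ be the function of the remaining coordinates obtained by setting $t_k=x$, and let $\|\cdot\|$ be the maximum norm. The process $Z$ has independent increments. If $X(\mathbf 1)$ has mean $\mu$ and variance $v$, Cairoli's inequality gives, for $[a,a+h]\subset[0,1]$,

$$E\max_{a\leqslant x\leqslant a+h}\|Z(x)-Z(a)\|^2\leqslant\bigl(|\mu|h+2^d\sqrt{vh}\bigr)^2\leqslant4^{d+1}h.\tag{12}$$

Coarsen the coordinates to mesh $1/N$ one at a time, and put $y=\varepsilon/d$. Suppose that the $k$th step raises the minimum by more than $y$. Rounding the $k$th coordinate of the previous minimizer in either direction then raises its value by more than $y$. Hence some cell $[a,a+1/N]$ contains a point $x$ with

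$$\|Z(x)-Z(a)\|>y\quad\text{and}\quad\|Z(a+1/N)-Z(x)\|>y.$$

After the first time in this cell at which $Z$ is more than $y$ from $Z(a)$, it must move by more than $y/2$ before the cell ends. By independence of the increments and (12), this has probability at most

$$\frac{4^{d+1}}{Ny^2}\cdot\frac{4^{d+2}}{Ny^2}.$$

Now sum over the $N$ cells and the $d$ coordinates. ∎

The *restarted algorithm* works in stages $j=1,2,\dots$. Stage $j$ runs Fig. 1 on the grid of mesh $1/N_j$, where $N_j=2^{2^j}$, with budget $(128\,d\,j^2(2^j+1))^{9d}$.

**THEOREM 6.1.** *For every Lévy sheet on $[0,1]^d$, the restarted algorithm almost surely satisfies*

$$\Delta_n\leqslant\exp\bigl(-n^{1/(10d)}\bigr)\qquad\text{for all sufficiently large }n.$$

*Proof.* By Theorem 5.1, stage $j$ misses the grid minimum with probability at most $1/(2j^2)$. Almost surely, only finitely many stages do so.

If $X(\mathbf 1)$ has a finite second moment, we rescale and apply Lemma 6.1. The Borel–Cantelli lemma shows that almost surely $M^{(N_j)}-M\leqslant N_j^{-1/5}$ for all large $j$. Removing the jumps larger than $a$ and letting $a\to\infty$ extends this conclusion to every Lévy sheet.

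Suppose that the $n$th evaluation belongs to stage $j+1$. Then $n\leqslant C_d(j^22^j)^{9d}$ for a constant $C_d$, so that $n^{1/(10d)}=o(2^j)$. On the other hand, $\Delta_n\leqslant2^{-2^j/5}$ once $j$ is large. ∎

We turn to the lower bound. We construct a sheet that is nonnegative on most of the cube, but has about $J^d$ separate opportunities to become negative near the coordinate hyperplanes. An algorithm may now be randomized, may depend on the law, and may use the observed values in any measurable way.

**PROPOSITION 6.1.** *Fix $d\geqslant1$ and $C>0$. For every sufficiently large integer $J$ there is a compound Poisson Lévy sheet with $EX(\mathbf 1)^2\leqslant1$ such that, as $J\to\infty$,*

$$P\bigl(M^{(2^J)}<-5^{-dJ}\bigr)\to1,\tag{13}$$

*while, uniformly over all algorithms with $n\leqslant CJ^d/(\log J)^4$ evaluations,*

$$P(M_n<0)\to0.\tag{14}$$

*Proof.* Define $\theta>0$ by

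$$e^{\theta^2/2}=J^d/(\log J)^{5/2},$$

so that $\theta^2\sim2d\log J$. For $0\leqslant j\leqslant dJ$, let $\Pi_j$ be independent Poisson processes on $[0,1]^d$ with intensities $\theta^{-3}2^j$. Give a point $p\in\Pi_j$ the weight $4^{-j}(\theta+g_p)$, where the $g_p$ are independent standard normal variables. Let $X(t)$ be the total weight in the box $[0,t]$.

The mean of $X(\mathbf 1)$ lies in $[0,2\theta^{-2}]$, and its variance is at most $2\theta^{-3}(\theta^2+1)$. The moment condition therefore holds for large $J$.

We first prove (13). For $a\in\{0,\dots,J-1\}^d$, put

$$|a|=\sum_ka_k,\qquad t_a=(2^{-a_1},\dots,2^{-a_d}),\qquad B_a=\prod_k(2^{-a_k-1},2^{-a_k}].$$

The boxes $B_a$ are disjoint and have volumes $2^{-|a|-d}$. Call $a$ *marked* if $B_a$ contains a point $p\in\Pi_{|a|}$ with $\theta+g_p\leqslant-2/\theta$. With $\Phi$ the standard normal distribution function, the total number of such points is Poisson with mean

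$$J^d2^{-d}\theta^{-3}\,\Phi(-\theta-2/\theta)\geqslant c_d\,\theta^{-4}(\log J)^{5/2}\to\infty,$$

where $c_d>0$. A marked index thus exists with probability tending to one.

The first marked index, in a fixed order, is determined by the points of negative weight. It is therefore independent of the field $X^+$ formed from the points of positive weight.

Fix $a$ and let $j=|a|$. The box $[0,t_a]$ meets $\Pi_0\cup\dots\cup\Pi_j$ with probability at most $2\theta^{-3}$. The expected positive weight that it receives from the remaining processes is at most

$$\sum_{i>j}\theta^{-3}2^{i-j}4^{-i}(\theta+1)\leqslant\theta^{-3}(\theta+1)4^{-j}.$$

By Markov's inequality,

$$P\bigl(X^+(t_a)>4^{-j}/\theta\bigr)\leqslant2\theta^{-3}+\theta^{-2}(\theta+1)\to0,$$

uniformly in $a$. With probability tending to one, the first marked index therefore satisfies

$$X(t_a)\leqslant X^+(t_a)-2\cdot4^{-|a|}/\theta\leqslant-4^{-dJ}/\theta<-5^{-dJ}.$$

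This proves (13).

To prove (14), we spread the information in $n$ observations over the weights, as is done in lower bounds for adaptive sensing [2]. Condition on the point sets $\Pi_j$ and on the randomness of the algorithm. Then $g=(g_p)$ is a standard normal vector of finite dimension, and

$$X(t)=\sum_pv_p(t)(\theta+g_p)$$

for fixed vectors $v(t)$ with nonnegative entries.

Apply the Gram–Schmidt procedure to the vectors $v(t)$ at the successive observation points. This gives $e_1,\dots,e_n$, where $e_i=0$ if the $i$th vector is in the span of the earlier ones. Put $\xi_i=\langle e_i,g\rangle$. The vector $e_i$ is determined by the first $i-1$ observations. By induction, given those observations, the component of $g$ orthogonal to $e_1,\dots,e_{i-1}$ is standard normal on that subspace. Thus $\xi_i$ is conditionally standard normal whenever $e_i\neq0$.

Let $\hat g=\sum_i\xi_ie_i$, the projection of $g$ on the span of the observed vectors, and let $w_p=\sum_i e_{i,p}^2$. Then

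$$0\leqslant w_p\leqslant1,\qquad\sum_pw_p\leqslant n.$$

Successive conditioning shows that $E\exp(\pm\theta\hat g_p-\theta^2w_p/2)=1$. Hence

$$E\bigl[e^{-\theta^2w_p/2}(\cosh(\theta\hat g_p)-1)\bigr]=1-Ee^{-\theta^2w_p/2}\leqslant\tfrac12\theta^2Ew_p.$$

The integrand on the left is nonnegative. When $\hat g_p<-\theta$ and $\theta^2\geqslant2$, it is at least

$$e^{-\theta^2/2}(\cosh(\theta^2)-1)\geqslant\tfrac14e^{\theta^2/2}.$$

Summing over $p$ gives

$$P(\hat g_p<-\theta\text{ for some }p)\leqslant2n\theta^2e^{-\theta^2/2}=O\bigl((\log J)^{-1/2}\bigr).$$

At every observation point $t$ we have $X(t)=\sum_pv_p(t)(\theta+\hat g_p)$. This is nonnegative unless some $\hat g_p<-\theta$, which proves (14). ∎

Proposition 6.1 shows in particular that, for $N=2^J$, the power $9d$ of $\log N$ in Theorem 5.1 cannot be replaced by any number below $d$, whatever algorithm is used.

We can now state the result on complexity. Let $\mathcal L_d$ be the class of laws of Lévy sheets on $[0,1]^d$ with $EX(\mathbf 1)^2\leqslant1$. Let $n^{\mathrm{known}}(\varepsilon,\delta)$ be the least $n$ such that, for each law in $\mathcal L_d$, some algorithm achieves $P(\Delta_n>\varepsilon)\leqslant\delta$. Let $n^{\mathrm{unknown}}(\varepsilon,\delta)$ be the least $n$ such that a single algorithm, using only comparisons of function values, achieves this for all laws in $\mathcal L_d$.

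**THEOREM 6.2.** *Fix $d\geqslant1$ and $0<\delta<1$. There is a constant $C(d,\delta)$ such that, for all sufficiently small $\varepsilon>0$,*

$$\frac{(\log1/\varepsilon)^d}{(\log\log1/\varepsilon)^4}\leqslant n^{\mathrm{known}}(\varepsilon,\delta)\leqslant n^{\mathrm{unknown}}(\varepsilon,\delta)\leqslant C(d,\delta)(\log1/\varepsilon)^{9d}.$$

*Proof.* The middle inequality follows from the definitions.

For the upper bound, let $N$ be the smallest power of two with $N\geqslant2\cdot4^{2d+3}d^5/(\delta\varepsilon^4)$. By Lemma 6.1, the grid minimum is within $\varepsilon$ of $M$ except with probability $\delta/2$. By Theorem 5.1, it is found with $O((\log1/\varepsilon)^{9d})$ evaluations except with probability $\delta/2$.

For the lower bound, apply Proposition 6.1 with $J=\lfloor\log(1/\varepsilon)/(d\log5)\rfloor$, so that $5^{-dJ}\geqslant\varepsilon$. If $n\leqslant(\log1/\varepsilon)^d/(\log\log1/\varepsilon)^4$, then $n=O(J^d/(\log J)^4)$. By (13) and (14), $P(\Delta_n>\varepsilon)\to1$ as $\varepsilon\to0$, uniformly over all algorithms. ∎

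The law used in the lower bound depends on $\varepsilon$. We have therefore not ruled out that, for each fixed Lévy sheet, the exponent $1/(10d)$ in Theorem 6.1 can be replaced by one that is independent of the dimension.
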